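# Sharp stability rates in multiobjective programming with chance constraints at almost every level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider programming problems with $m\ge2$ bounded objective functions and inequality constraints on a compact subset of $\mathbb R^d$. The data are only assumed to be lower semicontinuous. We allow a common shift of the right-hand sides and a common term $t|x|^2+\langle a,x\rangle$ in the objectives. For almost all values of these parameters, a uniform error $\delta$ in the data moves the set of Pareto-optimal points by $O(\delta^{1/\kappa})$ in the Hausdorff distance, up to a logarithmic factor, where
$$\kappa=2m+(m-1)\min\{d,\,2m-2\}.$$
For every $d\ge2$ this exponent is best possible, even for continuous data. For chance constraints whose empirical estimates obey a uniform sub-Gaussian bound, the rate $n^{-1/(2\kappa)}$ follows, again up to logarithms. For $d\ge2$ no estimator improves this order in general.

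*Key words:* Multiobjective programming, stability, chance constraints, large deviations, minimax rates.

## 1. Introduction

Consider a decision maker who has to balance $m\ge2$ criteria under reliability requirements:
$$\text{(P)}\qquad \min\ (f_1(x),\dots,f_m(x))\quad\text{subject to}\quad x\in G,\quad \mathbb P\{\gamma_i(x,Z)\le0\}\ge p_i\ \ (i=1,\dots,k).$$
Here $G\subset\mathbb R^d$ is compact, and the distribution of $Z$ is known only through a sample of size $n$. The decision maker therefore solves a surrogate problem with estimated objectives and constraints. Does its set of Pareto-optimal points approach that of (P), and how fast?

Vogel [19] gave an answer of large deviations type. Besides conditions on the estimators, it requires regularity of the constraints and conditions, such as strict quasiconvexity, which close the gap between efficiency and weak efficiency. These requirements concern the unknown problem, and for chance constraints they are hard to verify.

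Later work on sample average approximation includes convergence of scalarized problems [5], Hausdorff convergence and limit distributions for strictly convex objectives [2, 7], confidence sets [20], and error bounds in terms of objective values [12, 16]. For chance constraints with one objective there are Hölder estimates under convexity and growth conditions [6], and bounds on feasibility and optimal values [9]. We know of no published rate for the whole solution set under estimated constraints that dispenses with structural assumptions.

We replace all such assumptions by a choice of parameters. The levels $p_i$ are changed to $p_i-\tau$, and the term $t|x|^2+\langle a,x\rangle$ is added to each objective. Both changes may be arbitrarily small. Put
$$D=\min\{d,2m-2\},\qquad \kappa=2m+(m-1)D .$$
We obtain the following results.

(i) For bounded lower semicontinuous data and almost all $(t,a,\tau)$ with nonempty constraint set, the solution set is Hölder stable with exponent $1/\kappa$, up to a logarithm (Theorem 1). Under a standard uniform deviation bound, the empirical solution sets then converge at the rate $n^{-1/(2\kappa)}$, up to logarithms (Theorem 3).

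(ii) For every $m\ge2$ and $d\ge2$ there is a problem with continuous data which has no better exponent at any point of an open set of parameters (Theorem 2). No estimator improves the rate for this problem, even if only one Gaussian mean is unknown (Theorem 4).

(iii) Exceptional problems have to be admitted. Already for two Lipschitz objectives, no estimator of the solution set is consistent for every distribution (Proposition 1).

Thus the worst-case rate for two objectives is $n^{-1/12}$ in every dimension $d\ge2$. For $d\ge2m-2$ we have $\kappa=2(m^2-m+1)$. This quadratic growth is caused by the constraints: if they are known exactly, our argument gives the exponent $1/(D+2)\ge 1/(2m)$. The example in (ii) is neither smooth nor convex, so it does not exclude faster rates for such problems.

Assertions for almost all linear and right-hand side perturbations are known for smooth and semialgebraic programs with one objective [4, 15]. In vector optimization there are qualitative results in the sense of Baire category [14, 21]. The exponent $2m-2$ in our Lemma 2 is a continuous counterpart of the smoothed bounds on the number of Pareto optima in [1, 3, 11]. The idea of moving the parameter in favour of a current minimizer occurs in Ta-Shma's proof of the isolation lemma [17]. The main new tools are Lemma 3, which controls near ties on the rare event that relaxing the constraints matters, and the construction in Lemma 4.

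Section 2 introduces the model. Sections 3 and 4 contain the stability theorem and its sharpness. Section 5 treats chance constraints, first with the empirical distribution and then with arbitrary estimators.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for closed balls, $d_H$ for the Hausdorff distance and $\operatorname{meas}$ for outer Lebesgue measure. Further, $\mathbf 1=(1,\dots,1)$. Let $m\ge2$. We use two assumptions:

**(VG)** $G\subset B(0,1)\subset\mathbb R^d$ is nonempty and compact, and $g:G\to\mathbb R$ is lower semicontinuous (l.s.c.).

**(VF)** The functions $f_1,\dots,f_m:G\to[-M,M]$ are l.s.c.

Several constraints are included by taking their maximum as $g$. For $\theta=(t,a)\in\mathbb R\times\mathbb R^d$ let
$$q_\theta(x)=t|x|^2+\langle a,x\rangle,\qquad f^\theta=f+q_\theta\mathbf 1,\qquad \Gamma(\tau)=\{x\in G:g(x)\le\tau\}.$$
For $\tau>\tau_0:=\min_G g$ we consider
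$$(\mathrm P_{\theta,\tau})\qquad \min_{x\in\Gamma(\tau)} f^\theta(x).$$
A feasible point $x$ is a *solution* if no feasible $y$ satisfies $f^\theta(y)\le f^\theta(x)$ and $f^\theta(y)\ne f^\theta(x)$. It is a *weak solution* if no feasible point is strictly better in all components. The corresponding sets are $S=S(\theta,\tau)$ and $S^w$. Their images under $f^\theta$ are the efficiency set $E$ and the set $W$ of weakly efficient points.

**Definition 1.** A *$\delta$-surrogate* of $(\mathrm P_{\theta,\tau})$ is a problem with l.s.c. objectives $\tilde f_j$ on $G$ and a compact constraint set $\tilde\Gamma$ such that
$$\sup_G|\tilde f_j-f_j^\theta|\le\delta\quad(j=1,\dots,m),\qquad \Gamma(\tau-\delta)\subset\tilde\Gamma\subset\Gamma(\tau+\delta).$$
The *modulus* $\omega(\theta,\tau,\delta)$ is the supremum of the distances from a weak solution of one $\delta$-surrogate to the solution set of another.

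The modulus is nondecreasing in $\delta$. It bounds the Hausdorff distance between $S$ and the solution set, or the weak solution set, of any $\delta$-surrogate.

We use a standard scalarization (cf. [13]). Let $U=[-2M,2M]^{m-1}\times\{0\}$, equipped with the maximum norm, and put
$$h_\theta(x,u)=\max_j\,(f_j^\theta(x)-u_j),\qquad \rho_\theta(y,x)=\max_j\,(f^\theta_j(y)-f^\theta_j(x)).$$
The function $h_\theta$ is 1-Lipschitz in $u$. With $u(x)=f(x)-f_m(x)\mathbf 1\in U$ we have
$$h_\theta(y,u)-h_\theta(x,u)\le\rho_\theta(y,x),\quad\text{with equality for }u=u(x).\tag{1}$$

Given nonempty compact sets $\Gamma^-\subset\Gamma^+\subset G$, define
$$T_\theta(u,\lambda)=\Big\{x\in\Gamma^+:h_\theta(x,u)\le\min_{\Gamma^+}h_\theta(\cdot,u)+\lambda\Big\},$$
$$\Delta_\theta(u)=\min_{\Gamma^-}h_\theta(\cdot,u)-\min_{\Gamma^+}h_\theta(\cdot,u).$$

**Lemma 1.** *Suppose that a $\delta$-surrogate satisfies $\Gamma^-\subset\tilde\Gamma\subset\Gamma^+$, and put $T^*(u)=T_\theta(u,\Delta_\theta(u)+2\delta)$. Then:*

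(i) *every weak solution $x$ of the surrogate belongs to $T^*(u(x))$;*

(ii) *for every $u\in U$ the set $T^*(u)$ contains a solution of the surrogate.*

**Proof.** (i) We have $\rho_\theta(y,x)\ge-2\delta$ for all $y\in\Gamma^-$. Apply (1).

(ii) Let $y$ minimize $h_\theta(\cdot,u)$ on $\Gamma^-$. Let $z$ minimize $\sum_j\tilde f_j$ on the compact set $\{z\in\tilde\Gamma:\tilde f(z)\le\tilde f(y)\}$. Then $z$ is a solution of the surrogate and $\rho_\theta(z,y)\le2\delta$. Apply (1) again. ∎

Finally, fix $\sigma>0$ and let
$$\Theta=\{\theta:|t|\le\sigma,\ |a|\le\sigma\},\qquad \Theta'=\{\theta:|t|\le\sigma+2,\ |a|\le\sigma+8\}.$$
For $c\in\mathbb R^d$ put $\theta_c=(1,-2c)$, so that $q_{\theta_c}(y)=|y-c|^2-|c|^2$. If $\theta\in\Theta$, $|c|\le2$ and $0\le s\le2$, then $\theta+s\theta_c\in\Theta'$.

## 3. Stability of the solution set

**Theorem 1.** *Let* (VG) *and* (VF) *be satisfied, and let $I\subset(\tau_0,\infty)$ be a compact interval. For $0<r\le1$ and $0<\delta\le(\min I-\tau_0)/2$,*
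$$\operatorname{meas}\{(\theta,\tau)\in\Theta\times I:\ \omega(\theta,\tau,\delta)>4r\}\le C\,(\delta/r^{\kappa})^{1/m},\tag{2}$$
*where $C$ depends only on $m,d,M,\sigma$ and the length of $I$. Consequently, for almost all $(\theta,\tau)\in\mathbb R^{d+1}\times(\tau_0,\infty)$,*
$$\omega(\theta,\tau,\delta)=O\Big(\big(\delta\log^{2m}(1/\delta)\big)^{1/\kappa}\Big)\qquad(\delta\to0).\tag{3}$$

The proof needs two lemmas, in which $\Gamma^-$ and $\Gamma^+$ are fixed. In this section $C$ denotes varying constants with the dependence just stated.

Call $\theta$ *$(\lambda,r)$-regular* if for every $u\in U$ and every $x\in T_\theta(u,\lambda)$ there is a $u'\in U$ with $T_\theta(u',\lambda)\subset B(x,3r)$.

**Lemma 2.** *For $\lambda>0$ and $0<r\le1$, the parameters in $\Theta$ which are not $(\lambda,r)$-regular have outer measure at most $C\lambda r^{-D-2}$.*

**Proof.** Put $\varepsilon=\lambda/(3r^2)$. We may assume $\varepsilon\le1/3$. With $x,y$ ranging over $\Gamma^+$, define
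$$\chi(c,\theta)=\inf_{|x-c|\le r}\ \sup_{|y-c|>2r}\ \frac{-\rho_\theta(y,x)}{|y-c|^2-|x-c|^2}\in[-\infty,\infty].$$
For fixed $y$, the quotient is l.s.c. in $(x,c,\theta)$ if we extend it by $-\infty$ where $|y-c|\le2r$. Suprema preserve this property, and so does minimization over the compact sets $\Gamma^+\cap B(c,r)$. Hence $\chi$ is Borel measurable. By construction,
$$\chi(c,\theta+s\theta_c)=\chi(c,\theta)-s.\tag{4}$$
The denominator exceeds $3r^2$. Therefore (1) shows, for $s>0$,
$$\chi(c,\theta)<-s\ \Longrightarrow\ T_\theta(u',3sr^2)\subset B(c,2r)\ \text{ for some }u'\in U.\tag{5}$$

Suppose that regularity fails at $x\in T_\theta(u,\lambda)$, and let $c\in B(x,r)$. By (1), $\rho_\theta(y,x)\ge-\lambda$ for all $y\in\Gamma^+$, so $\chi(c,\theta)\le\varepsilon$. By (5), also $\chi(c,\theta)\ge-\varepsilon$. Put $A_c=\{\theta\in\Theta:|\chi(c,\theta)|\le\varepsilon\}$. Each irregular parameter thus belongs to $A_c$ for all $c$ in a ball of radius $r$. Fubini's theorem bounds the outer measure in question by
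$$Cr^{-d}\int_{B(0,2)}\operatorname{meas}A_c\,dc.\tag{6}$$

By (4), the translates $A_c+(1+3i\varepsilon)\theta_c$, for integers $1\le i\le1/(3\varepsilon)$, are disjoint. They lie in $\{\theta\in\Theta':\chi(c,\theta)<-1\}$. Consequently
$$\operatorname{meas}A_c\le6\varepsilon\operatorname{meas}\{\theta\in\Theta':\chi(c,\theta)<-1\}.\tag{7}$$

Now fix $\theta$. Choose an $r^2$-net of $U$ with at most $Cr^{-2(m-1)}$ points, and for each net point $u$ choose $z(u)\in T_\theta(u,0)$. If $\chi(c,\theta)<-1$, take $u'$ from (5) with $s=1$, and a net point $u$ within $r^2$ of $u'$. Then $z(u)\in T_\theta(u',2r^2)\subset B(c,2r)$.

Thus $\{c:\chi(c,\theta)<-1\}$ is covered by $Cr^{-2(m-1)}$ balls of radius $2r$. It is also contained in $B(0,2)$, so its measure is at most $Cr^{d-D}$. By (7) and Fubini's theorem, (6) is at most $C\varepsilon r^{-D}$. ∎

If the constraint set is known exactly, then $\Delta_\theta=0$, and Lemmas 1 and 2 already give the exponent $1/(D+2)$. In general $\Delta_\theta(u)$ is small only on average over the level. The next lemma shows that a large value of $\Delta_\theta(u)$ seldom coincides with a near tie between distant points.

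**Lemma 3.** *For $u\in U$ and $\lambda,r>0$ let*
$$A=\{\theta\in\Theta:\ \Delta_\theta(u)\ge\lambda,\ \operatorname{diam}T_\theta(u,8\lambda)\ge r\}.$$
*Then*
$$\operatorname{meas}A\le\frac{66}{r^2}\int_{\Theta'}\Delta_\theta(u)\,d\theta .$$

**Proof.** Put $s_0=33\lambda/r^2$. If $s_0>1$, Markov's inequality suffices, so let $s_0\le1$. For $0<s\le1$ define
$$A_s=\{\theta+s\theta_x:\ \theta\in A,\ x\in T_\theta(u,0)\}\subset\Theta'.$$
The minimal values are continuous in $\theta$, and the multifunctions $\theta\mapsto T_\theta(u,\lambda')$, $\lambda'\ge0$, have closed graphs. Hence $A$ and $A_s$ are compact. For $x\in T_\theta(u,0)$ and $\theta'=\theta+s\theta_x$ we have
$$h_{\theta'}(y,u)-h_{\theta'}(x,u)=h_\theta(y,u)-h_\theta(x,u)+s|y-x|^2.\tag{8}$$
Thus $x$ is the unique minimizer for $\theta'$, and $\Delta_{\theta'}(u)\ge\Delta_\theta(u)\ge\lambda$.

We show that $\operatorname{meas}A_s\ge\operatorname{meas}A$, using Minty's argument [10]. Let $x,\tilde x$ be minimizers for $(t,a)$ and $(t,\tilde a)$. Adding the two optimality inequalities gives $\langle a-\tilde a,x-\tilde x\rangle\le0$. Hence
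$$|(a-2sx)-(\tilde a-2s\tilde x)|\ge|a-\tilde a|.$$
The section of $A$ at $t$ is therefore a 1-Lipschitz image of the section of $A_s$ at $t+s$. Integration over $t$ proves the claim.

Next, $A_s$ and $A_{\tilde s}$ are disjoint if $s-\tilde s\ge s_0$. Indeed, suppose that $\theta+s\theta_x=\tilde\theta+\tilde s\theta_{\tilde x}$ is a common point. Uniqueness of the minimizer gives $x=\tilde x$, hence $\tilde\theta=\theta+(s-\tilde s)\theta_x$. By (8), every $y\in T_{\tilde\theta}(u,8\lambda)$ satisfies $|y-x|^2\le 8r^2/33<r^2/4$. This contradicts $\tilde\theta\in A$.

We have found at least $1/(2s_0)$ disjoint sets $A_{is_0}$ in $\Theta'$. Each has measure at least $\operatorname{meas}A$, and $\Delta_\theta(u)\ge\lambda$ on each of them. The assertion follows. ∎

**Proof of Theorem 1.** We may assume $\delta\le r^\kappa$. Then $\lambda_0:=(\delta r^D)^{1/m}\ge\delta$.

For every integer $l$ such that $[l\delta,(l+1)\delta)$ meets $I$, take
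$$\Gamma^-=\Gamma((l-1)\delta)\ne\emptyset,\qquad\Gamma^+=\Gamma((l+2)\delta),$$
and write $\Delta^l_\theta$ for the corresponding function. For $\tau$ in this interval, Lemma 1 applies to all $\delta$-surrogates. Since $h_\theta$ is uniformly bounded, telescoping gives
$$\sum_l\Delta_\theta^l(u)\le C_1\qquad(\theta\in\Theta',\ u\in U).\tag{9}$$

For each $\lambda=2^i\lambda_0\le C_1$, $i=0,1,\dots$, choose a $\lambda/2$-net $U_\lambda$ of $U$ with at most $C\lambda^{1-m}$ points. Call $(\theta,\tau)$ *bad* if, for the index $l$ belonging to $\tau$, one of the following holds:

- $\theta$ is not $(4\lambda_0,r)$-regular;
- $\theta$ belongs to the set $A$ of Lemma 3 for one of these $\lambda$ and some $u\in U_\lambda$.

By Lemma 2, Lemma 3 and (9), the bad pairs have outer measure at most
$$C\lambda_0r^{-D-2}+C\delta r^{-2}\sum_\lambda\lambda^{1-m}\le C\big(\lambda_0r^{-D-2}+\delta r^{-2}\lambda_0^{1-m}\big)\le C(\delta/r^\kappa)^{1/m}.$$

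Let $(\theta,\tau)$ be a pair which is not bad. We claim that for every $u\in U$,
$$T^*(u)\subset T_\theta(u,4\lambda_0)\qquad\text{or}\qquad\operatorname{diam}T^*(u)<r.\tag{10}$$
The first alternative holds if $\Delta_\theta(u)<2\lambda_0$. Otherwise choose $\lambda=2^i\lambda_0$ with $2\lambda\le\Delta_\theta(u)<4\lambda$, and $u_0\in U_\lambda$ within $\lambda/2$ of $u$. Then $\Delta_\theta(u_0)\ge\lambda$ and
$$T^*(u)\subset T_\theta(u,6\lambda)\subset T_\theta(u_0,8\lambda).$$
The last set has diameter less than $r$, which proves (10).

Now let $x$ be a weak solution of a $\delta$-surrogate, so that $x\in T^*(u(x))$. If this set has diameter less than $r$, it lies in $B(x,r)$. Otherwise $x\in T_\theta(u(x),4\lambda_0)$, and regularity gives a $u'$ with $T_\theta(u',4\lambda_0)\subset B(x,3r)$. This set and $T^*(u')$ both contain the nonempty set $T_\theta(u',0)$. Hence (10) yields $T^*(u')\subset B(x,4r)$.

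In either case Lemma 1(ii) shows that every $\delta$-surrogate has a solution in $B(x,4r)$. This proves (2).

For (3), apply (2) with $\delta=2^{-i}$ and $r^\kappa=i^{2m}2^{-i}$ for large $i$. The bounds $Ci^{-2}$ are summable. Use the Borel–Cantelli lemma and the monotonicity of $\omega$, and exhaust the parameter space by countably many sets $\Theta\times I$. ∎

**Corollary.** *If, in addition, $f$ is continuous, then for almost all $(\theta,\tau)$ with $\tau>\tau_0$ we have $S^w=\operatorname{cl}S$ and $W=\operatorname{cl}E$. The efficiency sets of the $\delta$-surrogates converge to $E$ in the Hausdorff distance as $\delta\to0$, with the order* (3) *if $f$ is Lipschitz continuous.*

**Proof.** The set $S^w$ is compact, and (3) shows that $S$ is dense in it. The remaining assertions follow from the uniform continuity, or Lipschitz continuity, of $f^\theta$. ∎

## 4. Sharpness of the exponent

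**Theorem 2.** *Let $m\ge2$ and $d\ge2$. There are a compact set $G\subset B(0,1)$ and continuous functions $f,g$ on $G$, with $\tau_0=0$, which have the following property. For all sufficiently large even $K$, and*
$$\delta_K=\frac{2^{-\kappa K}}{2K^4},\qquad r_K=\frac{2^{-K}}{4K^{14}},$$
*we have*
$$d_H\big(S(\theta,\tau),S(\theta,\tau+\delta_K)\big)\ge r_K$$
*whenever $|t|,|a|\le1/40$ and $0<\tau<1-\delta_K$.*

We first construct a finite problem for one scale. It contains so many competing pairs of points that, for every $\theta$, one pair is almost tied. As the constraint is relaxed, copies of the two competitors become feasible in turn. The slightly worse one then enters and leaves the solution set at each step.

Fix a linear map $Q:\mathbb R^{m-1}\to\mathbb R^m$ with $\max_j(Q\xi)_j\ge|\xi|$. A large multiple of $\xi\mapsto(\xi,-\sum_j\xi_j)$ will do. Let $e_1$ denote the first unit vector.

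**Lemma 4.** *Let $K$ be even and sufficiently large. Put $\Lambda=2^{\kappa K+1}$ and $\eta=2^{-K}/K$. There are finite sets $X_0\subset\dots\subset X_{\Lambda-1}=X\subset[-3,3]^d$ and a map $F:X\to\mathbb R^m$ such that the following holds for $F^\theta=F+q_\theta\mathbf 1$ whenever $|t|,|a|\le1/10$. We have $|F_j^\theta|\le K^8$, and for each even $\nu_0<\Lambda$ there is a point $x^*$ such that*

(a) *$x^*$ is a solution for $F^\theta$ on $X_{\nu_0}$;*

(b) *for every odd $\nu_1<\Lambda$, the ball $B(x^*,\eta/4)$ contains no weak solution for $F^\theta$ on $X_{\nu_1}$.*

**Proof.** Put $N=2^{DK}$, $\lambda=4^{-K}/N$ and $w_k=K^52^{-k}$ for $k=1,\dots,K$. All estimates below hold for $K$ large in terms of $m$ and $d$.

*Step 1: cells.* A *cell* is a sequence $b=(b_1,\dots,b_K)$ with $b_k\in\{0,1\}^D\times\{0\}^{d-D}$. There are $N$ cells. Let $[y]_k$ arise from $y\in\mathbb R^d$ by rounding each coordinate to the nearest multiple of $w_k$, upwards in case of a tie. Define
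$$\Phi_b(y)=|y|^2-2\sum_{k}2^{-k}\langle b_k,\,y-[y]_k\rangle .$$
If $b$ and $b'$ first differ at index $k$, then
$$\sup|\Phi_b-\Phi_{b'}|\le2dK^54^{-k}.\tag{11}$$
Up to an additive constant, $H_b:=\Phi_b+q_\theta$ equals $(1+t)|y-y_b|^2+\psi_b(y)$, where
$$y_b=\frac{\sum_k2^{-k}b_k-a/2}{1+t}\in[-1.2,\,1.2]^d,\qquad\psi_b(y)=2\sum_k2^{-k}\langle b_k,[y]_k\rangle.$$

Call $b$ *clear* for $\theta$ if, for every $k$, the first $D$ coordinates of $y_b$ have distance at least $K^32^{-k}$ from the jump set $w_k(\mathbb Z+\frac12)$.

For each $\theta$, at least $N/2$ cells are clear even with these distances doubled. Indeed, each of the $D$ coordinates runs through an arithmetic progression of $2^K$ terms with step $2^{-K}/(1+t)$. An index $k$ excludes no terms if $w_k>3$. Otherwise it excludes $O(1/w_k)$ intervals, each containing $O(K^{-2}w_k2^K)$ terms. The total excluded fraction is therefore $O(1/K)$.

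Let $b$ be clear, let $b'$ be any cell, and put $s=|y-y_b|$. The $k$th term of $\psi_{b'}(y)-\psi_{b'}(y_b)$ vanishes unless $K^32^{-k}\le s$. In that case its absolute value is at most $2d2^{-k}(s+w_k)\le4dK^2s2^{-k}$. These bounds add up to at most $8ds^2/K$. Consequently
$$H_b(y)\ge H_b(y_b)+\tfrac12|y-y_b|^2\ \text{ for all }y,\qquad\text{and every }\psi_{b'}\text{ is constant on }B(y_b,K\eta).\tag{12}$$

*Step 2: near ties.* Give each cell a set $Y_b=(o_b+\eta\mathbb Z^d)\cap[-2,2]^d$. The *parity* of $o_b+\eta z$ is that of $z_1$. Put $\varepsilon=K^2/N$, so that $\varepsilon\eta^2=\lambda$. We claim that the offsets $o_b$ can be chosen so that every $\theta$ admits a clear cell $b$ and an even point $y^*\in Y_b$ with
$$\tfrac12+\varepsilon\le\frac{(y_b-y^*)_1}{\eta}\le\tfrac12+4\varepsilon,\qquad\frac{|(y_b-y^*)_i|}{\eta}\le\tfrac13\quad(i\ge2).\tag{13}$$

Take the offsets independent and uniform on $[0,2\eta)^d$. Fix $\theta$, and strengthen (13) by replacing $\varepsilon,4\varepsilon,\frac13$ with $2\varepsilon,3\varepsilon,\frac14$. A given cell has such a point $y^*$ with probability $2^{-d}\varepsilon$. The probability that this fails for all cells which are clear with doubled distances is at most $\exp(-2^{-d-1}K^2)$. There is a net of $2^{O(K)}$ parameters such that passing to the nearest net point moves every $y_b$ by less than $\varepsilon\eta$. A union bound over this net proves the claim. We fix such offsets.

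For $b,y^*$ as in (13), put $y^{**}=y^*+\eta e_1$. Then
$$H_b(y^*)\le H_b(y_b)+d\eta^2,\qquad\lambda\le H_b(y^*)-H_b(y^{**})\le9\lambda,\tag{14}$$
$$H_b(y)\ge H_b(y^*)+\lambda\qquad(y\in Y_b\setminus\{y^*,y^{**}\}).\tag{15}$$
Indeed, inside $B(y_b,K\eta)$ we only have to compare squared distances from $y_b$. That of $y^*$ exceeds that of $y^{**}$ by an amount in $[2\lambda,8\lambda]$. That of any other lattice point exceeds that of $y^*$ by at least $\eta^2/3-8\lambda$. Outside this ball, (15) follows from (12).

*Step 3: positions in the objective space.* Let $L=K(1+D/2)$, so that $4^{-L}=\lambda$. To a word $v=(v_1,\dots,v_L)$ with letters in $\{0,1,2,3\}^{m-1}$ assign the *position*
$$\xi(v)=K^6\sum_{k=1}^L(L+1-k)4^{-k}v_k\in\mathbb R^{m-1}.$$
If two words first differ at index $k$, their positions are at least $K^64^{-k}$ apart, because $3\sum_{i>k}(L+1-i)4^{-i}\le(L-k)4^{-k}$.

Since $D\le2m-2$, there is a map $\pi$ from the letters onto $\{0,1\}^D\times\{0\}^{d-D}$ whose fibres have equal size. Assign the word $v$ to the cell $(\pi v_1,\dots,\pi v_K)$. Each cell $b$ receives $J=4^{(m-1)L}/N$ positions $\xi_{b,0},\dots,\xi_{b,J-1}$. Distinct positions are at least $K^6\lambda$ apart. Positions of cells which first differ at index $k$ are at least $K^64^{-k}$ apart. Note also that $\Lambda=2J\cdot4^L$.

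*Step 4: the problem.* An *item* is a triple $(b,y,\nu)$ with $y\in Y_b$ and an integer $0\le\nu<\Lambda$ of the same parity as $y$. It is located at $y$. Its position is $\xi=\xi_{b,\lfloor\nu/2\rfloor\bmod J}$, its *round* is $\lfloor\nu/(2J)\rfloor$, and its value is
$$F(b,y,\nu)=Q\xi+\Big(\Phi_b(y)-10\lambda\lfloor\nu/(2J)\rfloor\Big)\mathbf 1 .$$
These values are $O(K^7)$. Let $X_\nu$ consist of the items whose last entry is at most $\nu$. Given $\theta$ and an even $\nu_0$, take $x^*=(b,y^*,\nu_0)$ with $b,y^*$ from (13).

For (a), let $x'=(b',y',\nu')\ne x^*$ with $\nu'\le\nu_0$. Write $\xi'$ and $\xi^*$ for the two positions. The largest component of $F^\theta(x')-F^\theta(x^*)$ is at least
$$|\xi'-\xi^*|+H_{b'}(y')-H_b(y^*)+10\lambda\big(\lfloor\nu_0/(2J)\rfloor-\lfloor\nu'/(2J)\rfloor\big).$$
The last term is nonnegative, and the whole expression is at least $\lambda$:

- If $b'$ and $b$ first differ at $k$, then (11), (12) and (14) give the lower bound $(K^6-2dK^5-d)4^{-k}$.
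- If $b'=b$ and the position or the round differs, then (14) and (15) give the lower bound $10\lambda-9\lambda$.
- If cell, position and round agree, then $\nu'=\nu_0$. Hence $y'$ is even and different from $y^*$, and (15) applies.

For (b), let $\nu_1$ be odd, $\nu'\le\nu_1$ and $|y'-y^*|\le\eta/2$. We find an item in $X_{\nu_1}$ which is better than $(b',y',\nu')$ by at least $\lambda$ in every component:

- If $b'=b$, then $y'=y^*$ and $\nu'$ is even. The item $(b,y^{**},\nu'+1)$ has the same position and round, and (14) applies.
- If $b'\ne b$, then $y_{b'}$ and $y_b$ differ by at least $K\eta/1.1$ in some coordinate. Move $y'$ by $2\eta$ towards $y_{b'}$ in that coordinate, keeping $b'$ and $\nu'$. The parity is unchanged and the point stays in $B(y_b,K\eta)$. By (12), $H_{b'}$ decreases by at least $\eta^2\ge\lambda$.

Finally, replace the items by distinct points within distance $\lambda/K$ of their locations, keeping the values of $F$. This changes $q_\theta$ by less than $\lambda/3$, so all the comparisons remain strict. ∎

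**Proof of Theorem 2.** For each large even $K$ take $X$ and $F$ from Lemma 4, and put $R=K^{-13}$. For $x\in X$ let $\nu(x)$ be the least $\nu$ with $x\in X_\nu$. For $i=0,\dots,K^4-1$ let
$$s_i=iK^{-4},\qquad c_{K,i}=(s_i/2,\,1/K,\,0,\dots,0).$$
On the copy $c_{K,i}+RX$ define
$$f(c_{K,i}+Rx)=K^{-1}Qe_1-s_i\mathbf 1+RF(x),\qquad g(c_{K,i}+Rx)=s_i+\nu(x)\delta_K .$$
Let $G$ consist of all these copies and the points $(s/2,0,\dots,0)$, $0\le s\le1$, at which we put $f=-s\mathbf 1$ and $g=s$. A copy with index $K$ has distance at least $K^{-4}/4$ from the rest of $G$. The copies accumulate only on the added segment, and their values converge to those prescribed there. Thus $G$ is compact, and $f$ and $g$ are continuous.

Let $|t|,|a|\le1/40$. Then $q_\theta$ is $\frac1{10}$-Lipschitz on $B(0,1)$. On a copy we have
$$f^\theta(c_{K,i}+Rx)=K^{-1}Qe_1+\big(q_\theta(c_{K,i})-s_i\big)\mathbf 1+RF^{\hat\theta}(x),\tag{16}$$
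where $\hat\theta=(Rt,\,a+2tc_{K,i})$ is admissible in Lemma 4. The last term is at most $K^{-5}$ in absolute value in each component.

Let $\tau'$ be that one of $\tau$ and $\tau+\delta_K$ for which $\lfloor\tau'/\delta_K\rfloor$ is even, and let $\tau''$ be the other. Write $\lfloor\tau'/\delta_K\rfloor=i\Lambda+\nu_0$ with $0\le\nu_0<\Lambda$. At level $\tau'$ the feasible part of the $i$th copy corresponds to $X_{\nu_0}$, and $\nu_0$ is even. Let $z$ be the point of this copy which corresponds to $x^*$ for $\hat\theta$. We check that $z\in S(\theta,\tau')$:

- Within its copy, $z$ is a solution by Lemma 4(a).
- Later copies with the same $K$ are infeasible. By (16), points of earlier ones are worse than $z$ by at least $0.9K^{-4}-2K^{-5}>0$ in each component.
- Consider a feasible point with index $K'\ne K$, where $K'=\infty$ stands for the segment. Its $s$-value is less than $s_i+K^{-4}$. By (16), it is worse than $z$ in some component by at least
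$$0.9\,|1/K-1/K'|-2K^{-4}-K^{-5}-K'^{-5}.$$
This is positive, since $|1/K-1/K'|\ge\frac12\min\{K,K'\}^{-2}$.

At level $\tau''$ the feasible part of the $i$th copy is empty or corresponds to $X_{\nu_1}$ with $\nu_1$ odd. By Lemma 4(b), no point of $S(\theta,\tau'')$ lies within distance $R\eta/4=r_K$ of $z$. ∎

## 5. Stochastic programming problems with chance constraints

### 5.1. Estimation by the empirical distribution

Let $G\subset B(0,1)$ be nonempty and compact, and let
$$f(x)=\mathbb E\,\varphi(x,Z),\qquad g(x)=\max_{1\le i\le k}\big(p_i-\mathbb P\{\gamma_i(x,Z)\le0\}\big).$$
The functions $\gamma_i$ may be vector-valued. We assume that all components of $\varphi$ and $\gamma_i$ are l.s.c. in $x$ and measurable in the second variable, and that $|\varphi_j|\le M$. Fatou's lemma gives (VF) and (VG). The set $\Gamma(\tau)$ is the constraint set for the levels $p_i-\tau$.

Let $f_n,g_n$ be obtained by substituting the empirical distribution of $n$ independent copies of $Z$. Let $S_n$ be the solution set for $f_n+q_\theta\mathbf 1$ on $\{g_n\le\tau\}$. Denote by $\varepsilon_n$ the largest of the uniform errors of $f_{n1},\dots,f_{nm}$ and $g_n$. With $\mathbb P^*$ denoting outer probability, we assume:

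**(VU)** There are $C_0,c_0>0$ such that $\mathbb P^*\{\varepsilon_n>\delta\}\le C_0\exp(-c_0n\delta^2)$ for all $n$ and all $\delta>0$.

Under the usual measurability conventions, (VU) holds if the functions $\varphi_j(x,\cdot)$ and the indicators of $\{\gamma_i(x,\cdot)\le0\}$ have polynomial uniform covering numbers [18, Section 2.14]. This covers semialgebraic $\varphi$ and $\gamma_i$ with any distribution of $Z$. For $\varphi$, a uniform Lipschitz constant in $x$ also suffices.

**Theorem 3.** *Under these assumptions, for almost all $(\theta,\tau)$ with $\tau>\tau_0$ there is a $c=c(\theta,\tau)>0$ such that*
$$\mathbb P^*\{d_H(S_n,S)>r\}\le C_0\exp\Big(-\frac{c\,n\,r^{2\kappa}}{\log^{4m}(2/r)}\Big)\qquad(n\ge1,\ 0<r\le1).$$
*In particular, almost surely,*
$$d_H(S_n,S)=O\Big(\big(n^{-1}\log^{4m+1}n\big)^{1/(2\kappa)}\Big).$$

**Proof.** By (3), there is a $c'>0$ such that $\delta=c'r^\kappa\log^{-2m}(2/r)$ satisfies $\omega(\theta,\tau,\delta)\le r$ for all $r\in(0,1]$. If $\varepsilon_n\le\delta$, the empirical problem is a $\delta$-surrogate. Apply (VU), and then the Borel–Cantelli lemma. ∎

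The modulus also provides confidence sets. Let $\omega_n$ be the modulus of the empirical problem, which depends only on the data. For every $(\theta,\tau)$, the event $\varepsilon_n\le\delta$ implies
$$d_H(S_n,S)\le\omega_n(\theta,\tau,\delta)\le\omega(\theta,\tau,2\delta).$$
Choose $\delta=(\log(C_0/\alpha)/(c_0n))^{1/2}$. Then $\omega_n$ is a confidence radius of level $1-\alpha$ at all parameters. For almost all parameters it has, on the same event, the order $n^{-1/(2\kappa)}$ up to logarithms. No growth function has to be known. We make no claim about the cost of computing $\omega_n$.

### 5.2. Arbitrary estimators

By an *estimator* we mean a set $\hat S_n\subset\mathbb R^d$, depending on the sample, such that $\operatorname{dist}(x,\hat S_n)$ is measurable for every $x$.

Take $G,f,g$ from Theorem 2, and let the objectives $f^\theta$ be known. Impose the single chance constraint
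$$\mathbb P\{g(x)\le Z\}\ge p,$$
where $0<p<1$ and $Z$ is normal with variance 1 and unknown mean $\mu$. If $z_p$ is the standard normal $p$-quantile, the solution set is $S_\mu=S(\theta,\mu-z_p)$. The events in the constraint are half-lines, so this model satisfies (VU).

**Theorem 4.** *Let $m\ge2$, $d\ge2$ and $|t|,|a|\le1/40$. For every sequence of estimators and almost every $\mu\in(z_p,z_p+1)$,*
$$\limsup_{n\to\infty}\ \mathbb P_\mu\Big\{d_H(\hat S_n,S_\mu)\ge n^{-1/(2\kappa)}(\log n)^{-15}\Big\}\ge\tfrac14 .$$

**Proof.** Put $n_K=\delta_K^{-2}$ and $\beta_K(\mu)=\mathbb P_\mu\{d_H(\hat S_{n_K},S_\mu)\ge r_K/2\}$. By [19, Lemma 1], measurably parametrized problems with continuous objectives and compact constraint sets have a measurable solution multifunction on a complete probability space. Hence $\beta_K$ is Lebesgue measurable.

By Pinsker's inequality, the laws of $n_K$ observations under $\mu$ and $\mu+\delta_K$ have total variation distance at most $1/2$. Theorem 2 therefore gives
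$$\beta_K(\mu)+\beta_K(\mu+\delta_K)\ge\tfrac12$$
whenever both means belong to $(z_p,z_p+1)$.

For large $K_0$, consider the set of $\mu$ in this interval with $\beta_K(\mu)<1/4$ for all even $K\ge K_0$. Its difference set contains none of the corresponding numbers $\delta_K$. By Steinhaus' theorem it is a null set. It remains to note that $r_K/2\ge n_K^{-1/(2\kappa)}(\log n_K)^{-15}$ for large $K$. ∎

Finally we show that a better estimator cannot remove all exceptional problems, even if no rate is required.

**Proposition 1.** *There are a compact set $G\subset\mathbb R^2$ and two bounded integrands, uniformly Lipschitz in $x$, such that no sequence of estimators satisfies $d_H(\hat S_n,S)\to0$ in probability for every distribution of $Z$. Here $\theta=0$, the constraint set is $G$, and $Z$ takes countably many values.*

**Proof.** Let $G=[0,1]\times\{0,1\}$, with points $(s,i)$. Enumerate the rational open subintervals of $(-1,2)$ as $I_z=(\alpha_z,\beta_z)$, $z\ge1$, and put $\psi_z(s)=\operatorname{dist}(s,\mathbb R\setminus I_z)$. For $Z=(z,b,b')$ with $b,b'\in\{0,1\}$ let
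$$\varphi_1=-s,\qquad\varphi_2=b\int_0^s\psi_z+b'\,i\,\psi_z(s).$$
To each nonempty, nowhere dense compact set $A\subset[0,\frac12]$ we assign the following distribution. The index $z$ has probability $2^{-z}$. We put $b'=1$ exactly if $I_z$ misses $A$. We put $b=1$ exactly if $[2\alpha_z-\beta_z,\beta_z)$ misses $A$ and $[\beta_z,2\beta_z-\alpha_z]$ meets $A$.

Then $f_2(s,1)\ge f_2(s,0)$, with equality exactly for $s\in A$. The function $f_2(\cdot,0)$ is nondecreasing. It is constant on the left third of each bounded gap of $A$, but not on the whole gap, and it is constant to the right of $\max A$. Hence $(s,1)$ is a solution exactly if $s$ is the limit of a strictly decreasing sequence in $A$. Therefore $S$ misses the upper segment exactly if $A$ is well-ordered.

Suppose that consistent estimators exist. Then $A$ is well-ordered exactly if the probability that $\hat S_n$ misses the half-plane $\{x_2>\frac12\}$ tends to 1. These probabilities are Borel functions of $A$, and the nowhere dense sets form a Borel subset of the space of compact sets. So the well-ordered compact sets form a Borel family.

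Define $(A,s)\prec(A,s')$ if $A$ is well-ordered and $s<s'$ are points of $A$. This relation is then Borel and well-founded. Its rank is uncountable, since every countable successor ordinal is the order type of such an $A$. But every analytic well-founded relation on a standard Borel space has countable rank [8, Theorem 31.1], a contradiction. ∎
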